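\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\title{A Bounded-Memory Approach to Equilibria in\\ Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

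\begin{document}
\maketitle

\begin{abstract}
We study how many past models adversarial training must store in order to reach an equilibrium, when its only tool is an offline trainer that responds to mixtures of stored models. Known guarantees for general games in this setting never discard a model, and their memory can be exponential in the number of parameters. We show that $O(\log N/\eps^2)$ models suffice to find an $\eps$-equilibrium of \emph{every} zero-sum game with $N$ strategies, and that this is optimal. For a GAN whose generator and discriminator are both deep, with $d$ parameters each, this gives $\tilde O(d/\eps^2)$ models. The method keeps one random checkpoint per dyadic time scale. We then determine what forgetting costs in time. If the trainer is only required to improve on the current mixtures, and there is room for $N^{\kappa}$ models, the optimal number of training calls is $N^{\Theta(1+\sqrt{(1-\kappa)/\eps})}$.
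\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) \citep{goodfellow} is trained by playing a generator $G_u$ against a discriminator $h_v$ in the zero-sum game
\begin{equation}\label{eq:gan}
\min_{u}\max_{v} M(u,v)=\tfrac12\E_{x\sim p_{\text{data}}}\log h_v(x)+\tfrac12\E_{z\sim p_z}\log\big(1-h_v(G_u(z))\big).
\end{equation}
Players who respond only to their latest opponent tend to cycle. A common remedy, in GANs and in self-play more generally, is to train against a mixture of past opponents.

\citet{grnarova} justified this remedy for one-layer discriminators. Given an offline oracle that trains the generator against all past discriminators, their {\sc Chekhov GAN} converges to a mixed equilibrium. They left deeper architectures open. Moreover, the whole history is too large to store, so their practical method keeps a short queue of past models, for which they have no guarantee.

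Later work with such oracles reached arbitrary architectures by remembering everything \citep{oliehoek,assos}. There, progress is certified by the growth of the archive, which may come to contain every strategy of the game. Yet an approximate equilibrium can always be \emph{written down} with logarithmically many strategies \citep{althofer,lipton,arora}. This leaves an exponential gap, and two questions: \textbf{1) How many past models must be stored to find an equilibrium of a deep GAN? 2) How much training time is lost by discarding the others?}

For the first question, we show that in the worst case finding an equilibrium takes no more memory than writing one down. Suppose that we keep one uniformly random checkpoint for each of $J$ dyadic time scales, and train against uniform mixtures of these checkpoints. We obtain the accuracy that the theory of online learning guarantees after $J$ rounds of no-regret play, although we never run a no-regret algorithm (Theorem~\ref{thm:main}). Hence $O(\log N/\eps^2)$ models suffice for $N$ strategies, and this cannot be improved (Theorem~\ref{thm:memlb}). No convexity or concavity is needed.

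For the second question, we determine the tradeoff between memory and time, up to a constant factor in the exponent (Theorem~\ref{thm:tradeoff}). With unlimited memory, $\Theta(N)$ training calls are necessary and sufficient. With room for $N^\kappa$ models, and a trainer that is only promised to find \emph{some} improving response, the answer is
\[
N^{\Theta\left(1+\sqrt{(1-\kappa)/\eps}\right)}.
\]
In particular, even $N^{0.99}$ stored models do not allow a running time polynomial in $N$ and $1/\eps$. The upper bound is attained by giving each model a random, heavy-tailed lifetime. These are worst-case results, and the running times are necessarily exponential in the number of parameters.

Section~\ref{sec:background} describes the model and earlier work. Section~\ref{sec:results} presents the algorithms and their guarantees, and Section~\ref{sec:analysis} contains the main proofs.

\section{Background \& Related Work}\label{sec:background}

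\subsection{GANs}
\textbf{Mixed equilibria:} \citet{arora} proved that a GAN with $d$ parameters has an $\eps$-equilibrium supported on $\tilde O(d/\eps^2)$ networks. They obtain it by sampling from an exact equilibrium, so the proof does not yield a training method.

\medskip\noindent
\textbf{Training with oracles:} \citet{grnarova} reduce equilibrium computation to offline optimization when $M$ is concave in $v$. \citet{oliehoek} allow any architecture and any heuristic trainer, and converge to mixtures that the trainer cannot exploit. Their proof uses that no response is ever forgotten, and they name equilibria of small support as a main challenge. \citet{agarwal} and \citet{suggala} obtain polynomial bounds for Lipschitz games with a stronger oracle, which globally optimizes the objective plus a linear perturbation of the weights. We use only the unperturbed objective.

\subsection{Online Learning}
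From now on $M:\U\times\V\to[0,1]$ is an arbitrary game; a bounded objective can be rescaled to this range. Let $\xi_1,\dots,\xi_J$ be independent random signs. The \emph{sequential Rademacher complexity} of the $\max$ player is
\[
\Rad_J(\V)=\sup_{u_1(\cdot),\dots,u_J(\cdot)}\ \E_\xi\sup_{v\in\V}\sum_{j=1}^J\xi_j\,M\big(u_j(\xi_1,\dots,\xi_{j-1}),v\big),
\]
and $\Rad_J(\U)$ is defined symmetrically. Twice this quantity bounds the player's optimal regret over $J$ rounds \citep{rst}. For fixed $v$, the sum $\sum_j\xi_j(M(u_j,v)-\frac12)$ is sub-Gaussian with variance proxy $J/4$, so
\begin{equation}\label{eq:finite}
\Rad_J(\V)\le\sqrt{(J\ln|\V|)/2}.
\end{equation}
We also use the Hedge algorithm. On a set $H$ of experts, with losses in $[-1,1]$ and learning rate $\gamma$, its regret after $n$ rounds is at most $\ln|H|/\gamma+\gamma n/2$ \citep[Theorem~2.2]{cbl}.

Memory bounds for the experts problem \citep{srinivas,peng23} concern a learner that can read the loss of any expert. In our setting a strategy is available only after the trainer has produced it.

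\subsection{Zero-sum Games}
Payoffs extend to mixed strategies by linearity. The duality gap of a pair of mixtures is
\[
\Gap(\D_1,\D_2)=\sup_{v}M(\D_1,v)-\inf_u M(u,\D_2).
\]
A pair with gap at most $\eps$ is an \emph{$\eps$-equilibrium}: neither player gains more than $\eps$ by deviating.

\begin{definition}
A \emph{trainer} answers a query $(\D_1,\D_2)$ with a pair $(u,v)$. It may be randomized and may depend on all earlier queries and answers. The \emph{observed gap} of the call is $g=M(\D_1,v)-M(u,\D_2)$. The trainer is \emph{$\delta$-accurate} if always $g\ge\Gap(\D_1,\D_2)-\delta$, and \emph{exact} if it is $0$-accurate. It is \emph{$\eps$-improving} if $g>\eps$ whenever $\Gap(\D_1,\D_2)>\eps$.
\end{definition}

An exact trainer is the offline oracle of \citet{grnarova}, made available to both players. Improving trainers model the better-response oracles of self-play \citep{balduzzi,czarnecki}.

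\begin{definition}
A method has \emph{memory $K$} if it holds at most $K$ pure strategies at a time. It starts with a given pair $(u_0,v_0)$ and acquires other strategies only as answers of the trainer. Its queries and its output must be supported on the strategies that it holds.
\end{definition}

Our algorithms evaluate $M$ only on stored strategies. Our lower bounds hold even if the method knows $M$ and has unlimited auxiliary memory and computation.

\paragraph{Oracles \& Zero-sum Games:}
The double oracle method \citep{mcmahan}, which underlies population-based training \citep{lanctot}, queries an equilibrium of the game restricted to all strategies seen so far. With $N$ strategies per player it uses memory $2N$ and at most $2N$ calls. \citet{hazankoren} showed that time $\tilde\Omega(\sqrt N)$ is necessary even with exact responses and free access to all strategies.

Two results are closest to ours. \citet{assos} proved that a variant of double oracle stops after $2^{O(\mathrm{sfat}/\eps^2)}$ iterations, where $\mathrm{sfat}$ is the sequential fat-shattering dimension of the game. Its population grows in every iteration. Like them, we bound the length of a run through sequential complexity, but our bound on the population is exponentially smaller. \citet{czarnecki} proved convergence with a fixed population in layered games. Their population must be as large as a layer, which in general is the whole game. We know of no earlier guarantee for all games with memory $o(N)$.

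\section{Finding an Equilibrium with Bounded Memory}\label{sec:results}

\textbf{Why Not a Queue?} The practical {\sc Chekhov GAN} stores the newest model and $k$ snapshots. From time to time the newest model becomes a snapshot and the oldest snapshot is dropped. With an exact trainer, this rule can fail on a game with only $6k+9$ strategies, however the snapshots are spaced.

Let $\U=\V=\mathbb Z_{2k+3}\times\mathbb Z_3$. Say that $(i,a)$ beats $(i',a')$ if $i-i'\in\{1,\dots,k+1\}$, or if $i=i'$ and $a=a'+1$. Let $M(u,v)$ be $1$ if $v$ beats $u$, $0$ if $u$ beats $v$, and $\frac12$ if $u=v$, and start from $u_0=v_0$. When the newest model is $(i,a)$, the trainer gives both players $(i+1,a)$ if some snapshot has first coordinate $i$, and $(i,a+1)$ otherwise. The first coordinate advances only after it has appeared in a snapshot, so all snapshots have first coordinates in $\{i-k,\dots,i\}$. Thus the answer beats every stored model, and the gap equals $1$ forever.

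A queue therefore needs memory $\Omega(N)$. Section~\ref{sec:log} gives a rule that needs exponentially less, and Section~\ref{sec:opt} shows that it is optimal. Section~\ref{sec:price} turns to running time.

\subsection{Logarithmic Memory Suffices}\label{sec:log}
Write each round $t\in\{0,\dots,2^J-1\}$ with $J$ bits, most significant first, and let $n(t)$ be its number of ones. A \emph{$j$-block} is a maximal set of rounds that share their first $j-1$ bits. Algorithm~\ref{alg:dyadic} has one memory slot for each $j$. During the first half of a $j$-block, slot $j$ records the answer of a random round. During the second half, this recording is one of the opponents.

\begin{algorithm}[t]
\caption{Dyadic Checkpoints}\label{alg:dyadic}
\begin{algorithmic}
\STATE \textbf{Input}: number of slots $J$, initial pair $(u_0,v_0)$
\STATE Draw $t^*\in\{1,\dots,2^J-1\}$ with probability proportional to $n(t^*)$
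\FOR{$t=0,\dots,t^*$}
\STATE For each $j$ such that a $j$-block starts at $t$, draw $\sigma_j$ uniformly from its first half
\IF{$t>0$}
\STATE Let $\D_1,\D_2$ be uniform over the contents of the slots $j$ for which bit $j$ of $t$ is $1$
\STATE Query $(\D_1,\D_2)$ and receive $(u_t,v_t)$
\ENDIF
\STATE For each $j$ with $\sigma_j=t$, overwrite slot $j$ with $(u_t,v_t)$
\ENDFOR
\STATE \textbf{Output mixed strategies}: the last query $(\D_1,\D_2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:dyadic} has memory $2J+2$ and makes fewer than $2^J$ calls. For every game and every trainer, the observed gap $g$ of its output satisfies
\[
\E[g]\le\frac{2}{J}\big(\Rad_J(\U)+\Rad_J(\V)\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The recordings form a binary tree of depth $J$ whose leaves are the rounds. On average, a recording ties with the answers in the half-block from which it was drawn. If the observed gaps are large, it loses to the answers in the other half. So the answer of round $t$ is correlated with the bits of $t$, and sequential Rademacher complexity bounds exactly this correlation.
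\end{proof}

\begin{corollary}\label{cor:gan}
We have $\E[g]\le\eps$ in each of the following cases.
\begin{enumerate}
\item[(a)] Each player has at most $N\ge2$ strategies, and $J\ge 8\ln N/\eps^2$.
\item[(b)] The sets $\U,\V$ lie in Euclidean balls of radius $\rho$ in $\mathbb R^d$, the game is $L$-Lipschitz in each argument, and $J\ge 32\,d\ln(1+16L\rho/\eps)/\eps^2$.
\end{enumerate}
In both cases a $\delta$-accurate trainer gives $\E[\Gap(\D_1,\D_2)]\le\eps+\delta$. With a $2\eps$-improving trainer, the same memory and number of calls yield a $2\eps$-equilibrium with probability at least $\frac12$.
\end{corollary}

Case (b) covers generators and discriminators of any depth, and the Lipschitz constant enters only through its logarithm. It produces mixtures of the size promised by \citet{arora}, and stores no more than that at any time. If the trainer is a heuristic such as SGD, Theorem~\ref{thm:main} still applies, and gives mixtures that this heuristic fails to exploit in expectation.

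\medskip\noindent
\textbf{Remark:} Dyadic time scales have been used for cycle detection \citep[Item~132]{hakmem}, for selective prediction \citep{drucker}, and for swap regret \citep{dagan,peng24}. Our schedule is in the same spirit.

\subsection{Logarithmic Memory is Necessary}\label{sec:opt}
The memory in Corollary~\ref{cor:gan}(a) is optimal, even for games with a pure equilibrium.\footnote{Our lower bounds use abstract finite games. Every such game has the form~\eqref{eq:gan}, up to an additive constant: let the data be a point $x_0$, let $G_u$ output a point $x_u$, and set $h_v(x_0)=\frac12$ and $h_v(x_u)=1-e^{2M(u,v)-3}$. We claim no lower bound for any particular neural architecture.} The proof, in Appendix~\ref{app:memlb}, adapts the known random-matrix argument for support size \citep[see][]{klein}.

\begin{theorem}\label{thm:memlb}
Let $N$ be sufficiently large and $N^{-1/10}\le\eps\le\frac14$. There are a game with $N+1$ strategies per player that has a pure equilibrium, and an initial pair, such that no method with memory at most $\ln N/(400\eps^2)$ and an exact trainer ever outputs an $\eps$-equilibrium.
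\end{theorem}

\subsection{The Price of Forgetting}\label{sec:price}
Algorithm~\ref{alg:dyadic} makes $N^{O(1/\eps^2)}$ calls, whereas double oracle makes $O(N)$. We now determine how much of this difference is unavoidable. Let $Q(N,K,\eps)$ be the least $T$ for which some method with memory $K$ and at most $T$ calls outputs an $\eps$-equilibrium with probability at least $\frac12$. It must do so for every game with at most $N$ strategies per player, every initial pair, and every $\eps$-improving trainer.

\begin{theorem}\label{thm:tradeoff}
Fix $\eps\in(0,1)$ and $\kappa\in[0,1)$. Let $K=N^{\kappa+o(1)}$ with $K\ge\lceil\ln N\rceil^{9}$. As $N\to\infty$,
\[
\max\left\{1,\ \frac1{64}\sqrt{\frac{1-\kappa}{\eps}}\right\}-o(1)\ \le\ \frac{\ln Q(N,K,\eps)}{\ln N}\ \le\ 1+80\sqrt{\frac{1-\kappa}{\eps}}+o(1).
\]
\end{theorem}

The case $\kappa=0$ includes polylogarithmic memory. The upper bound is attained by Algorithm~\ref{alg:life}, which works in the symmetrized game of \citet{gkt}. Let $\X=\U\sqcup\V\sqcup\{*\}$, and let $A:\X\times\X\to[-1,1]$ be the antisymmetric function that vanishes on $\U\times\U$ and $\V\times\V$ and satisfies
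\begin{equation}\label{eq:gkt}
A(v,u)=M(u,v),\qquad A(u,*)=A(*,v)=1 .
\end{equation}
We use the parameters
\[
R=\lceil\ln N\rceil,\quad N'=2N+1,\quad \gamma=\eps/24,\quad n=\lceil 2\ln N'/\gamma^2\rceil,\quad K'=K/R^2 .
\]
Each call that does not end the run produces one \emph{response} in $\X$. The latest response has age $1$, the one before it has age $2$, and so on.

\begin{algorithm}[t]
\caption{Random Lifetimes}\label{alg:life}
\begin{algorithmic}
\STATE \textbf{Input}: $N$, $K$, $\eps$, initial pair $(u_0,v_0)$
\FOR{step $=1,2,\dots$}
\STATE Discard every response whose age exceeds its lifetime
\STATE Let $H\subseteq\X$ consist of $u_0$, $v_0$, $*$ and the remaining responses
\FOR{$i=1,\dots,n$}
\STATE Let $p_i(y)\propto\exp\big(-\gamma\sum_{i'<i}A(x_{i'},y)\big)$ for $y\in H$
\STATE Query the conditional distributions of $p_i$ on $\U$ and on $\V$, and receive $(u,v)$
\STATE If the observed gap is at most $\eps$, \textbf{output} the query and stop
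\STATE Let the response $x_i\in\{u,v,*\}$ maximize $A(\cdot,p_i)$
\STATE Store $x_i$ with lifetime $K'/\omega$, where $\omega$ is a fresh uniform sample from $(0,1]$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof sketch]
For the upper bound, each step beats all but a tiny fraction of the past, at every time scale. Suppose that at a typical scale a fraction $\beta$ of the responses is both new and concentrated on about $N/K$ strategies. A truncated entropy with range $\ln(N/K)$ then changes at rate $\beta$ per scale. The old or diffuse responses are already beaten, so this fraction must account for all of the progress. An inequality for the discrete Hilbert transform then shows that ordinary entropy, with range $\ln N$, grows at rate $\eps/\beta$. Hence there are only $O\big(\sqrt{\ln N\ln(N/K)/\eps}\big)$ scales.

For the lower bound, the trainer runs a counter with many digits. Each value of the counter defines a mixture that beats all strategies except for a few obstacles. Forgotten strategies are reused, so there are far more counter values than strategies. For most values, the method has discarded all the obstacles.
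\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The algorithm holds $J$ pairs and the current answer. For the analysis, let it run through all $2^J$ rounds; $t^*$ is independent of this run. Write $x_t=(u_t,v_t)$, and let $g_t$ be the observed gap in round $t$, with $g_0=0$. Define the antisymmetric function
\[
\Gamma\big((u,v),(u',v')\big)=M(u',v)-M(u,v').
\]
Let $y_j(t)$ be the pair that slot $j$ records during the $j$-block containing $t$. (If $t$ is in the first half, this pair may be recorded after round $t$.) Let $\xi_j(t)=1$ if bit $j$ of $t$ is $1$, and $\xi_j(t)=-1$ otherwise. By the definition of the queries,
\begin{equation}\label{eq:second}
n(t)\,g_t=\sum_{j:\,\xi_j(t)=1}\Gamma(x_t,y_j(t)).
\end{equation}

Consider a $j$-block with first half $F$. No query during $F$ uses slot $j$, so the recorded round $\sigma_j$ is independent of $(x_t)_{t\in F}$. By antisymmetry,
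\[
\E\sum_{t\in F}\Gamma(x_t,y_j(t))=\E\,\frac1{|F|}\sum_{t,t'\in F}\Gamma(x_t,x_{t'})=0 .
\]
Summing \eqref{eq:second} over $t$ and subtracting these identities for all blocks gives
\begin{equation}\label{eq:signed}
\E\sum_t n(t)\,g_t=\E\sum_t\sum_{j=1}^J\xi_j(t)\,\Gamma(x_t,y_j(t)).
\end{equation}

Now fix the run. The vector $\xi(t)$ takes each value in $\{\pm1\}^J$ once, and $y_j(t)=(u'_j,v'_j)$ depends only on $\xi_1(t),\dots,\xi_{j-1}(t)$. So the double sum in \eqref{eq:signed} is at most
\[
2^J\,\E_\xi\Big[\sup_{v}\sum_j\xi_jM(u'_j,v)+\sup_u\sum_j(-\xi_j)M(u,v'_j)\Big]\le 2^J\big(\Rad_J(\V)+\Rad_J(\U)\big).
\]
Dividing by $\sum_tn(t)=J2^{J-1}$ bounds $\E[g_{t^*}]$ as claimed.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:tradeoff}}
We extend $A$ bilinearly to measures on $\X$, write $|\nu|$ for total mass, and write $\Ent$ for Shannon entropy. The following two lemmas are proved in the appendix. The second is a discrete form of the classical $L\log L$ inequality for conjugate functions \citep[Chapter~VII]{zygmund}.

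\begin{lemma}\label{lem:step}
In a completed step of Algorithm~\ref{alg:life}, the empirical distribution $\bar x$ of $x_1,\dots,x_n$ satisfies $A(\bar x,y)\ge\gamma$ for all $y\in H$.
\end{lemma}

\begin{lemma}\label{lem:hilbert}
Let $\mu_1,\dots,\mu_R$ be distributions on a finite set, with average $\bar\mu$. For all functions $\phi_1,\dots,\phi_R$ with values in $[-1,1]$,
\[
\frac1R\sum_{k\ne l}\frac{\E_{\mu_l}[\phi_k]}{k-l}\le 8\Big(\Ent(\bar\mu)-\frac1R\sum_l\Ent(\mu_l)\Big)+16 .
\]
\end{lemma}

Set
\[
c=40\sqrt{(1-\kappa)/\eps},\qquad J=\lceil c\ln N/\ln R\rceil,\qquad S=N'R,\qquad T=S\,R^{2J}n=N^{1+2c+o(1)}.
\]
We show that with probability $1-o(1)$ the algorithm stops within $T$ calls and never holds more than $K$ strategies; it is aborted otherwise. When it stops, its output is an $\eps$-equilibrium because the trainer is $\eps$-improving. All asymptotic estimates are uniform over games and trainers.

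\medskip\noindent
\textbf{Memory:} A lifetime is at least $\ell$ with probability $\min\{1,K'/\ell\}$. At any time, the number of unexpired responses is therefore a sum of independent indicators with mean at most $K'(1+\ln T)=O(K/R)$. By a Chernoff bound it stays below $K/2$, except with probability $T2^{-K/2}=o(1)$. The algorithm holds only $n+O(1)=o(K)$ further strategies.

\medskip\noindent
\textbf{The forgotten past is beaten too:} Let $\delta=R^3/K'\le R^{-4}$. The next lemma follows the sampling arguments of \citet{clarkson} and \citet{beneliezer}.

\begin{lemma}\label{lem:sample}
With probability $1-o(1)$, the following holds for every completed step $\bar x$ and every $\ell\le T$. Among the last $\ell$ responses before the step (or all of them, if there are fewer), at most $\delta\ell$ responses $y$ have $A(\bar x,y)<\gamma$.
\end{lemma}
\begin{proof}
Fix the index of the step, the length $\ell$, and a set $Z\subseteq\X$. Each lifetime is drawn after its response, independently of the past. So the probability that more than $\delta\ell$ of these responses lie in $Z$, while none of those has lifetime at least $\ell$, is at most $(1-\min\{1,K'/\ell\})^{\delta\ell}\le e^{-R^3}$. A response with such a lifetime belongs to $H$.

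Take a union bound over the index, the length, and the sets $Z=\{y:A(\bar x,y)<\gamma\}$, where $\bar x$ is any empirical distribution of $n$ points. There are at most $T^2(N')^n=e^{O(R^2)}$ choices. By Lemma~\ref{lem:step}, the set $Z$ of the actual step is disjoint from $H$, which proves the claim.
\end{proof}

Suppose that the event of Lemma~\ref{lem:sample} holds and that the algorithm makes $T$ calls without stopping. We fix this run and derive a contradiction.

\medskip\noindent
\textbf{Time scales:} Split the run into $S$ \emph{epochs} of $R^{2J}$ steps. View the steps of an epoch as the leaves, in order, of a complete $R^2$-ary tree of depth $J$. The distribution of a node is the empirical distribution of the responses below it. Group the children of each node into $R$ \emph{windows} of $R$ consecutive children.

Choose uniformly an epoch, a depth in $\{0,\dots,J-1\}$, a node of that depth, and a child $k$ of that node. For the rest of this proof, $\E$ and probabilities refer to this choice. Let $\mu$ be the distribution of the node, and let $\mu_1,\dots,\mu_{R^2}$ be those of its children. Let $W$ be the window containing $k$, and put $\mu_W=\frac1R\sum_{l\in W}\mu_l$. Define
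\[
C=\sum_{W'\text{ before }W}\mu_{W'},\qquad D=\text{the sum of the distributions of all earlier epochs},
\]
where $W'$ ranges over windows of the same node. Let $\theta=1/(\delta SR)=N^{\kappa-1+o(1)}$.

The shortfall $h(p,y)=\max\{0,\gamma-A(p,y)\}$ is at most $2$ and is convex in $p$. By Lemma~\ref{lem:sample}, for every step $\bar x$ the sum of $h(\bar x,y)$ over the last $\ell$ responses is at most $2\delta\ell$. Apply this with $\ell$ equal to the number of calls in the node, and with $\ell=T$. Averaging over the steps of a child $l$ gives
\[
\sum_{l'<l}\sum_y\mu_{l'}(y)\,h(\mu_l,y)\le2\delta R^2\le\frac2R,\qquad
\sum_y\theta D(y)\,h(\mu_l,y)\le2\theta\delta S=\frac2R .
\]
Since $A(p,y)\ge\gamma-h(p,y)$, we obtain for $l\in W$:
\begin{align}
A(\mu_k,\mu_l)&\ge\gamma-2/R &&\text{if } l<k,\label{eq:a1}\\
A(\mu_l,\nu)&\ge-2/R &&\text{if } l>k \text{ and } 0\le\nu\le\mu_k,\label{eq:a2}\\
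A(\mu_l,f)&\ge-4/R &&\text{if } 0\le f\le C+\theta D.\label{eq:a3}
\end{align}

Decompose $\mu_k=\nu_k+f_k+r_k$ as follows. The \emph{new part} $\nu_k$ is the restriction of $\mu_k$ to the $y$ with $\mu_k(y)>\max\{\sqrt R\,\mu(y),\theta\}$. The \emph{old part} $f_k$ is its restriction to the other $y$ that satisfy $\mu_k(y)\le C(y)+\theta D(y)$. The remainder is $r_k$. By antisymmetry, $A(\nu_k,\mu_l)=A(\mu_k,\mu_l)+A(\mu_l,f_k)-A(r_k,\mu_l)$. So \eqref{eq:a1}--\eqref{eq:a3} give, for $l\in W$,
\begin{equation}\label{eq:ladder}
A(\nu_k,\mu_l)\ge\gamma-\frac6R-|r_k|\quad(l<k),\qquad\qquad A(\nu_k,\mu_l)\le\frac2R\quad(l>k).
\end{equation}

\begin{lemma}\label{lem:parts}
We have $\E|r_k|\le 2/R+2/\sqrt R$ and $\E|\nu_k|\le 2(1-\kappa)/c+o(1)$.
\end{lemma}
\begin{proof}
If $r_k(y)>0$, then either $D(y)<1$ or $C(y)<\mu_k(y)\le\sqrt R\,\mu(y)$.

For a fixed $y$, the epochs in which $D(y)<1$ give $y$ total mass at most $2$. So the first case contributes at most $2N'/S=2/R$ to $\E|r_k|$. For the second case, fix the node and $y$. The windows with $C(y)<\sqrt R\,\mu(y)$ form an initial segment. Apart from the last of them, their values $\mu_W(y)$ sum to at most $\sqrt R\,\mu(y)$. In the last one, every child that is counted has $\mu_k(y)\le\sqrt R\,\mu(y)$. The average over all $R$ windows is thus at most $2\mu(y)/\sqrt R$. Summing over $y$ proves the first claim.

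For the second claim let $\zeta=\theta/\sqrt R$, and define $\Psi(p)=\sum_yp(y)\ln(p(y)+\zeta)\in[\ln\zeta,\ln2]$. Telescoping over the depth gives
\[
\frac{\ln(2/\zeta)}{J}\ \ge\ \E\big[\Psi(\mu_k)-\Psi(\mu)\big]=\E\sum_y\mu_k(y)\ln\frac{\mu_k(y)+\zeta}{\mu(y)+\zeta}.
\]
On the support of $\nu_k$ the ratio is at least $\sqrt R/2$. A term can be negative only if $\mu_k(y)<\mu(y)$, and then it is at least $\mu_k(y)\ln(\mu_k(y)/\mu(y))\ge-\mu(y)$. So the right side is at least $\E|\nu_k|\ln(\sqrt R/2)-1$. The left side equals $\big((1-\kappa)/c+o(1)\big)\ln R$.
\end{proof}

\noindent
\textbf{Conclusion of the proof:} Let $\beta=4(1-\kappa)/c$. Call a child $k$ \emph{good} if $|\nu_k|\le\beta$, $|r_k|\le R^{-1/4}$, and at least $R/\ln R$ children precede it in its window. By Lemma~\ref{lem:parts} and Markov's inequality, $k$ is good with probability at least $\frac12-o(1)$. For a good $k$, \eqref{eq:ladder} gives
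\[
\sum_{l\in W,\ l\ne k}\frac{A(\nu_k,\mu_l)}{k-l}\ge(\gamma-o(1))\ln R .
\]
Apply Lemma~\ref{lem:hilbert} in each window, with $\phi_k=A(\nu_k,\cdot)/\beta$ for good $k$ and $\phi_k=0$ otherwise. By concavity of entropy and telescoping,
\[
\E\big[\Ent(\mu_W)-\Ent(\mu_k)\big]\le\E\big[\Ent(\mu)-\Ent(\mu_k)\big]\le\frac{\ln N'}{J}=\Big(\frac1c+o(1)\Big)\ln R.
\]
Averaging over the windows and dividing by $\ln R$ therefore yields $\gamma/(2\beta)\le8/c+o(1)$. This says that $c^2\le1536(1-\kappa)/\eps+o(1)$, which contradicts $c^2=1600(1-\kappa)/\eps$ for large $N$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:tradeoff}}
The notation of this subsection is independent of the previous one.

\medskip\noindent
\textbf{A linear bound:} Let $\U=\V=\{1,\dots,N\}$, $M(u,v)=\one[v>u]+\frac12\one[v=u]$ and $u_0=v_0=1$. If $i$ is the largest strategy in a query, an exact trainer may give $\min\{i+1,N\}$ to both players. Every pair of mixtures that avoids $N$ has gap $1$, so $Q\ge N-1$. This proves the lower bound unless
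\[
s:=\Big\lfloor\tfrac18\sqrt{(1-\kappa)/\eps}\Big\rfloor\ge1,
\]
which we now assume. It suffices to show that $Q\ge N^{s/4-o(1)}$.

\medskip\noindent
\textbf{Parameters:} Let $t\ge2$ be the least integer for which $\tau=t(t+1)/2$ satisfies $\tau+1>1/(1-\kappa)$. Put $m=\tau-t=t(t-1)/2$, $r=sm$ and $P=(2s+1)m$. Then
\begin{equation}\label{eq:par}
\kappa<\frac{\tau}{\tau+1},\qquad m\le\frac1{1-\kappa},\qquad \frac m{\tau+1}\ge\frac14,\qquad \frac1{54ms^2}>\eps .
\end{equation}
Let $q$ be the largest prime with $3rq^{\tau+1}\le N$, so that $q=\Theta(N^{1/(\tau+1)})$. For large $N$,
\begin{equation}\label{eq:q}
q\ge8tP\qquad\text{and}\qquad (r+1)K\le q^\tau/2 .
\end{equation}
We order the field $\F=\F_q$ as $0<1<\dots<q-1$, and order tuples lexicographically.

\medskip\noindent
\textbf{Labels and sketches:} We need short fingerprints of long labels that can be compared with each other. We use symmetric polynomials, as in the key distribution scheme of \citet{blom}; see also the equality test of \citet{ambainis}.

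A \emph{label} is a symmetric polynomial $\lambda(X,Y)$ over $\F$ of degree less than $t$ in each variable. Labels form a vector space of dimension $\tau$. Fix a basis $e_1,\dots,e_\tau$, and extend it periodically by $e_{l+\tau}=e_l$. A \emph{sketch} is a pair $(a,f)$, where $a\in\F$ and $f$ is a univariate polynomial of degree less than $t$. Define the symmetric test
\[
\ip{(a,f)}{(a',f')}=\one[f(a')=f'(a)].
\]
The sketch of $\lambda$ at $a$ is $\lambda[a]=(a,\lambda(a,\cdot))$. We extend the test to labels by $\ip\lambda\sigma=\E_a\ip{\lambda[a]}\sigma$ and $\ip\lambda{\lambda'}=\E_{a,a'}\ip{\lambda[a]}{\lambda'[a']}$, with $a,a'$ independent and uniform. By symmetry of the labels and the Schwartz--Zippel lemma,
\begin{equation}\label{eq:sz}
\ip\lambda\lambda=1,\qquad\ip\lambda{\lambda'}\le2t/q\quad\text{for }\lambda\ne\lambda' .
\end{equation}

\noindent
\textbf{The game:} Split the positions $1,\dots,r$ into blocks $I_b=\{(b-1)m+1,\dots,bm\}$, $b=1,\dots,s$. Both players have the same strategies, which are of two kinds.
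\begin{itemize}
\item A \emph{guard} is a triple $(i,\lambda,d)$ of a position $i\le r+1$, a label $\lambda$ and a digit $d\in\F$.
\item A \emph{carrier} $y$ consists of a block $b$, a sketch $(a,f)$, and digits $d(y)=(d_i(y))_{i\in I_b}$. If $b=1$ we require $f=0$.
\end{itemize}
There are at most $(r+1)q^{\tau+1}+sq^{t+1+m}\le N$ strategies. For a carrier $y$ and $i\in I_b\cup\{bm+1\}$, let
\[
\sigma_i(y)=\Big(a,\ f+\sum_{l\in I_b,\ l<i}d_l(y)\,e_l(a,\cdot)\Big),\qquad\In(y)=(a,f),\qquad\Out(y)=\sigma_{bm+1}(y).
\]
Define $B(x,y)$ by the following table, and let $B(x,y)=0$ in all other cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll|l}
 & $x$ & $y$ & $B(x,y)$\\\hline
(i) & carrier of block $b+1$ & carrier of block $b$ & $\frac1m\ip{\In(x)}{\Out(y)}$\\
(ii) & guard $(r+1,\lambda,d)$ & carrier of block $s$ & $\frac1m\ip{\lambda}{\Out(y)}$\\
(iii) & carrier of block $b$ & carrier of block $b$ & $\frac1m\ip{\In(x)}{\In(y)}\,\one[d(x)<d(y)]$\\
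(iv) & guard $(i,\lambda,d)$, $i\in I_b$ & carrier of block $b$ & $2\ip{\lambda}{\sigma_i(y)}\,\one[d_i(y)<d]$\\
(v) & guard $(r+1,\lambda,d)$ & guard $(r+1,\lambda,d')$ & $\frac1m\one[d'<d]$
\end{tabular}
\end{center}
Let $\chi$ be the indicator of the carriers of block $1$. The game is
\[
M(u,v)=\frac12+\frac{A(v,u)}6,\qquad\text{where}\qquad A(x,y)=B(x,y)-B(y,x)+\frac{\chi(x)-\chi(y)}P .
\]
The function $A$ is antisymmetric and $|A|\le3$, so $M$ takes values in $[0,1]$.

\medskip\noindent
\textbf{A mixture for each counter value:} For a word $w\in\F^{r+1}$ let $\lambda_i=\lambda_i(w)=\sum_{l<i}w_le_l$. Let $\rho_w$ be the measure of total mass $P$ that puts
\begin{itemize}
\item mass $1$ on the guard $(i,\lambda_i,w_i)$ for each $i\le r$;
\item mass $m$ on the guard $(r+1,\lambda_{r+1},w_{r+1})$;
\item for each $b$ and each $a\in\F$, mass $m/q$ on the carrier of block $b$ with sketch $\lambda_{(b-1)m+1}[a]$ and digits $w_{I_b}$.
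\end{itemize}
These carriers $x$ satisfy $\sigma_i(x)=\lambda_i[a]$. An \emph{obstacle} for $w$ is a guard $(i,\lambda_i(w),d)$ with $d>w_i$, or the guard $(r+1,\lambda_{r+1}(w),w_{r+1})$.

\begin{lemma}\label{lem:beat}
If $y$ is not an obstacle for $w$, then $A(\rho_w/P,\,y)\ge1/(18ms^2)$.
\end{lemma}
\begin{proof}
Let $\Delta(y)=\sum_x\rho_w(x)\big(B(x,y)-B(y,x)\big)$. We claim that $\Delta(y)\ge\chi(y)-4mt/q$.

Suppose first that $y$ is a carrier of block $b$, and let $\alpha=\ip{\lambda_{(b-1)m+1}}{\In(y)}$. If $d(y)$ agrees with $w$ at all positions of $I_b$ before $i$, then
\begin{equation}\label{eq:alpha}
\ip{\lambda_i}{\sigma_i(y)}=\alpha,
\end{equation}
because the same symmetric polynomial has been added on both sides of the test. Four terms contribute to $\Delta(y)$.
\begin{itemize}
\item Block $b-1$, if it exists, contributes $-\alpha$ by (i).
\item Block $b+1$, or the last guard if $b=s$, contributes $\ip{\lambda_{bm+1}}{\Out(y)}\ge0$ by (i) or (ii). By \eqref{eq:alpha}, this equals $\alpha$ if $d(y)=w_{I_b}$.
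\item Block $b$ contributes $\alpha$, $0$ or $-\alpha$ by (iii), according to whether $d(y)$ is greater than, equal to or less than $w_{I_b}$.
\item The guards with positions in $I_b$ contribute a nonnegative amount by (iv). If $d(y)<w_{I_b}$, the guard at the first disagreement contributes $2\alpha$, by \eqref{eq:alpha}.
\end{itemize}
In every case the last three terms sum to at least $\alpha$. So $\Delta(y)\ge0$ if $b>1$. If $b=1$, then $\lambda_1=0$ and $f=0$, so $\Delta(y)\ge\alpha=1$.

Suppose next that $y=(i,\lambda,d)$ is a guard. Then
\[
\Delta(y)=\begin{cases}-2m\ip\lambda{\lambda_i}\,\one[w_i<d]&\text{if } i\le r,\\
-\ip\lambda{\lambda_i}+\one[\lambda=\lambda_i]\big(\one[d<w_i]-\one[w_i<d]\big)&\text{if } i=r+1.\end{cases}
\]
If $\lambda\ne\lambda_i$, this is at least $-4mt/q$ by \eqref{eq:sz}. If $\lambda=\lambda_i$, it is zero because $y$ is not an obstacle. This proves the claim.

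Finally, $\rho_w$ gives mass $m$ to the carriers of block $1$. By the claim and \eqref{eq:q},
\[
A(\rho_w,y)=\Delta(y)+\frac mP-\chi(y)\ge\frac mP-\frac{4mt}q\ge\frac m{2P}.
\]
Dividing by $P$ and using $P\le3sm$ proves the lemma.
\end{proof}

\noindent
\textbf{The trainer:} Let $u_0=v_0$ be any carrier. The trainer makes one pass through the words of $\F^{r+1}$ in increasing order. On a query $(\D_1,\D_2)$, it \emph{skips} words as long as the support of the query contains an obstacle for the current word. It then \emph{uses} the first word $w$ that it does not skip, and moves past it. By Lemma~\ref{lem:beat}, the support of $\rho_w$ contains $u$ and $v$ such that $A(v,\D_1)$ and $A(u,\D_2)$ are both at least $1/(18ms^2)$. The trainer returns them, and by \eqref{eq:par} the observed gap is
\[
\frac{A(v,\D_1)+A(u,\D_2)}6\ge\frac1{54ms^2}>\eps .
\]
Once the words are exhausted, it returns exact best responses. So the trainer is $\eps$-improving.

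\begin{lemma}\label{lem:skip}
Against any method with memory $K$, at most half of the words are skipped.
\end{lemma}
\begin{proof}
Fix a position $i$, and group the words by their first $\max\{0,i-1-\tau\}$ digits. Each group is an interval. Any $\tau$ consecutive $e_l$ are linearly independent, so within a group the label $\lambda_i(w)$ determines $w_1,\dots,w_{i-1}$.

Suppose that $w$ is skipped because of an obstacle $y=(i,\lambda_i(w),d)$. The method holds $y$, so $y$ was last returned when some word $w'<w$ was used. Then $\lambda_i(w')=\lambda_i(w)$ and $w'_i=d$. If $w'$ were in the group of $w$, the two words would agree before position $i$. This would give $d\le w_i$, with strict inequality if $i=r+1$, and $y$ would not be an obstacle. So $w'$ lies in an earlier group. In particular $i>\tau+1$, and $y$ was in memory during the call in which the trainer first examined the group of $w$.

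At most $K$ strategies were in memory during that call, and each label equals $\lambda_i(w)$ for a fraction $q^{-\tau}$ of the words in the group. Hence obstacles at position $i$ cause at most a fraction $K/q^\tau$ of all words to be skipped. Now sum over $i$ and use \eqref{eq:q}.
\end{proof}

Suppose that a method makes fewer than $q^{r+1}/2$ calls, and submit its output as one more query. By Lemma~\ref{lem:skip}, this query also uses a word. So the output has gap greater than $\eps$, whatever the random choices of the method. By \eqref{eq:par}, $Q\ge q^{r+1}/2\ge N^{s/4-o(1)}$. \qed

\section{Conclusion}
Training against a short history of past models can reach an equilibrium for any architecture, provided that the history is chosen correctly. A first-in-first-out queue may have to hold a constant fraction of all strategies, while one random checkpoint per time scale attains the optimal logarithmic memory. For improving trainers, we also determined the cost of forgetting up to a constant factor in the exponent. Our superlinear lower bound uses a trainer that is not exact. We do not know whether exact best responses allow polylogarithmic memory together with a number of calls polynomial in $N$ and $1/\eps$.

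\appendix
\section{Remaining Proofs}

\subsection{Proof of Corollary~\ref{cor:gan}}
\begin{proof}
In case (a), Theorem~\ref{thm:main} and \eqref{eq:finite} give $\E[g]\le\sqrt{8\ln N/J}\le\eps$. In case (b), each strategy set has an $\eps/(8L)$-net of size at most $N=(1+16L\rho/\eps)^d$. Restricting the inner supremum to this net shows that each complexity is at most $\eps J/8+\sqrt{(J\ln N)/2}$. Hence $\E[g]\le\eps/2+\sqrt{8\ln N/J}\le\eps$.

The claim for $\delta$-accurate trainers follows from the definition. Given a $2\eps$-improving trainer, replace each answer whose observed gap is negative by best responses within the supports of the query. The result is again a $2\eps$-improving trainer, and now $g\ge0$. By Markov's inequality, $g\le2\eps$ with probability at least $\frac12$, and in that event the output is a $2\eps$-equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memlb}}\label{app:memlb}
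\begin{proof}
Let $k=\lfloor\ln N/(400\eps^2)\rfloor$. For large $N$ we have $1/\eps\le k<N^{1/5}\ln N-1$. Let $\pi$ be the probability that $k$ random signs sum to at least $2\eps k$. The least attainable such sum is $\vartheta k$ with $\vartheta\le2\eps+2/k\le4\eps$. The method of types gives $\pi\ge e^{-\vartheta^2k}/(k+1)\ge N^{-1/4}$.

Let $Z$ be a uniformly random $N\times N$ sign matrix. Fix a set $I$ of $k$ rows and a row $u\in I$. The variables
\[
Y_v=(Z_{uv}-\eps)\,\one\Big[\sum_{u'\in I}Z_{u'v}\ge2\eps k\Big],\qquad v=1,\dots,N,
\]
are independent and lie in an interval of length $2$. By symmetry among the rows of $I$, they have mean at least $\pi\eps$. Hoeffding's inequality gives $\Pr[\sum_vY_v\le0]\le\exp(-N\pi^2\eps^2/2)\le\exp(-N^{0.3}/2)$. The same holds for $-Z^{\top}$. There are at most $2kN^k=\exp(O(N^{0.2}\ln^2N))$ such events, so some $Z$ avoids all of them.

For this $Z$ and any $k$ rows, some mixture of columns has payoff greater than $\eps$ on each of those rows. Likewise, for any $k$ columns, some mixture of rows has payoff less than $-\eps$ on each of them. Add a zero row and a zero column, and let $M=(1+Z)/2$. The added pair is a pure equilibrium. Start from two of the original strategies. Against a mixture of at most $k$ original strategies, an added strategy is never a best response. So the method only ever holds original strategies, and every pair that it can output has gap greater than $\eps$.
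\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
We first show that $A(x_i,p_i)>2\gamma$ for each $i$. Write $p_i=a\D_1+b\D_2+z\delta_*$ and $\eta=2\gamma=\eps/12$. By \eqref{eq:gkt}, the answer $(u,v)$ satisfies
\[
A(v,p_i)=aM(\D_1,v)-z,\qquad A(u,p_i)=z-bM(u,\D_2),\qquad A(*,p_i)=b-a .
\]
Suppose that all three are at most $\eta$. Then $b\le a+\eta$ and $z\le b+\eta$. Since $a+b+z=1$, we get $a\ge\frac13-\eta\ge\frac14$. Adding the first two inequalities shows that the observed gap $g$ satisfies $ag\le2\eta+(b-a)M(u,\D_2)\le3\eta$. So $g\le\eps$, and the algorithm would have stopped.

The $p_i$ are the iterates of Hedge on $H$ with losses $A(x_i,\cdot)$. Its regret is at most $\ln N'/\gamma+\gamma n/2\le\gamma n$. Hence $nA(\bar x,y)\ge\sum_iA(x_i,p_i)-\gamma n\ge\gamma n$ for all $y\in H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hilbert}}
\begin{proof}
For real numbers $a_1,\dots,a_R$, the rational function $\prod_k\big(1+\frac{a_k}{z-k}\big)$ equals $1+z^{-1}\sum_ka_k+O(z^{-2})$ at infinity. Summing its residues gives
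\[
\sum_la_l\prod_{k\ne l}\Big(1+\frac{a_k}{l-k}\Big)=\sum_ka_k .
\]
Fix a point $y$, take $a_k=(3-\phi_k(y))/8\in[\frac14,\frac12]$, and put $G(l,y)=\sum_{k\ne l}a_k/(l-k)$. We have $1+x\ge e^{x-x^2}$ for $|x|\le\frac12$, and $\sum_{k\ne l}a_k^2/(l-k)^2\le\pi^2/12<1$. So the $l$th product is at least $e^{G(l,y)-1}$, and the identity implies
\[
\frac1R\sum_le^{G(l,y)}\le2e\qquad\text{for every }y .
\]

Let $l$ be uniform and $y\sim\mu_l$. The relative entropy of their joint law with respect to the product of its marginals is $I=\Ent(\bar\mu)-\frac1R\sum_l\Ent(\mu_l)$. The Donsker--Varadhan inequality therefore gives $\E[G(l,y)]\le I+\ln(2e)\le I+2$. Finally, the sum of $1/(l-k)$ over all pairs $k\ne l$ vanishes, so
\[
\E[G(l,y)]=\frac1{8R}\sum_{k\ne l}\frac{\E_{\mu_l}[\phi_k]}{k-l}.\qedhere
\]
\end{proof}

\end{document}
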